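# A Short Proof of the Value Equivalence Bound on the Policy-Improvement Path

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A value equivalent (VE) model only has to reproduce the Bellman updates of selected policies on selected functions [8, 7]. The main theorem of *Learning Value Equivalent Models on Policy Improvement Path* [2, Theorem 1] says which policies to select. To compete with a reference policy, the model must be accurate for that policy and for those the algorithm visits.

The proof in [2] follows the established analysis of approximate policy iteration [4, 11]. That analysis makes one decomposition for the gap to the reference policy and another for the gain between successive policies. It solves the two vector inequalities by inverting operators. For a weighted norm, it then has to convert the componentwise result into a norm bound [11, 15].

In this work, we replace these stages with **one triangle inequality**. We choose a one-sided distance in which the model's Bellman operators contract and the greedy step has length zero. The inequality holds with the current policy as reference too, so it bounds its own remainder term. No second decomposition, operator inverse or componentwise limit is needed, and the supremum norm and all weighted $L^p$ norms are covered together.

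The theorem is false exactly as printed in [2], so we prove a corrected statement. We show by counterexample that each correction is necessary, and that the resulting constant is optimal. We also give a short proof of the other theorem of [2], on natural policy gradient, under the conditions its original proof uses.

## 2 Preliminaries

**Value Equivalence** compares a model with the real MDP. Both have bounded rewards and discount $\gamma\in(0,1)$. Let $V^\pi$ be the real value of a policy $\pi$, and let $\hat{\mathcal P}_\pi$ and $\hat{\mathcal T}_\pi v=\hat r_\pi+\gamma\hat{\mathcal P}_\pi v$ be its kernel and Bellman operator in the model. Fix an order $k\ge1$ and write $\beta=\gamma^k$, so that
$$\hat{\mathcal T}^k_\pi u-\hat{\mathcal T}^k_\pi v=\beta\,\hat{\mathcal P}^k_\pi(u-v).\tag{1}$$
Fix $p\in[1,\infty]$. We write $\|\cdot\|_\nu$ for the $L^p(\nu)$ norm and $u_+=\max(u,0)$. For a state distribution $\mu$, the VE error of $\pi$ is
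$$e_\pi=\|V^\pi-\hat{\mathcal T}^k_\pi V^\pi\|_\mu .$$

**The Policy-Improvement Path** is the sequence $\mathfrak P=(\pi_t)_{t\ge1}$ generated by $\pi_{t+1}\in\operatorname{argmax}_\pi\hat{\mathcal T}^k_\pi V^{\pi_t}$. As in the proof in [2], this means that at every state,
$$\hat{\mathcal T}^k_\pi V^{\pi_t}\le\hat{\mathcal T}^k_{\pi_{t+1}}V^{\pi_t}\quad\text{for all }\pi.\tag{2}$$

**Concentrability** measures distribution shift [11, 5]. Given a reference policy $\bar\pi$, let $\mathcal M$ consist of the distributions $\mu\hat{\mathcal P}^k_{\sigma_1}\cdots\hat{\mathcal P}^k_{\sigma_n}$ with $n\ge0$ and $\sigma_i\in\mathfrak P\cup\{\bar\pi\}$. Let $C$ be the least constant such that $\|u\|_\nu\le C\|u\|_\mu$ for all $\nu\in\mathcal M$ and all bounded $u$.

We have $C=1$ if the kernels preserve $\mu$. On a finite state space where $\mu$ has full support, $C\le(\min_s\mu(s))^{-1/p}$ always holds.

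## 3 Value Gap in the Policy-Improvement Path

Assuming $e_\pi\le\epsilon$ on the path, [2] asserts that $\limsup_t\|V^{\bar\pi}-V^{\pi_t}\|_\mu$ is at most
$$\epsilon\Big(I+\frac{e_{\bar\pi}}{\epsilon}+2\beta\big(I-\beta\hat{\mathcal P}^k_{\pi_{t+1}}\big)^{-1}\hat{\mathcal P}^k_{\pi_{t+1}}\Big)\big(I-\beta\hat{\mathcal P}^k_{\bar\pi}\big).\tag{3}$$
Its definition of $e_{\bar\pi}$ contains an unbound $V^\pi$, which its proof uses as $V^{\bar\pi}$. Three further corrections are needed, and Section 6.3 has a counterexample for each.

1. The last factor must be inverted.
2. The bound controls the shortfall $(V^{\bar\pi}-V^{\pi_t})_+$, since the path may be much better than a poor reference policy.
3. A weighted norm requires the factor $C$.

The operators in (3) multiply scalar error bounds, and Markov kernels fix constants. With the inverse restored, (3) therefore maps the function $1$ to the constant
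$$B=\frac1{1-\beta}\Big(\epsilon+e_{\bar\pi}+\frac{2\beta\epsilon}{1-\beta}\Big).$$
So nothing is lost by stating the bound as a scalar.

**Theorem 1.** *Let $\mathfrak P$ satisfy (2), with $e_\pi\le\epsilon$ for all $\pi\in\mathfrak P$. For any reference policy $\bar\pi$ with $C<\infty$,*
$$\limsup_{t\to\infty}\big\|(V^{\bar\pi}-V^{\pi_t})_+\big\|_\mu\le CB .$$
*If the errors and the gap are measured in the supremum norm, this holds for every $\bar\pi$ with $C=1$. If $\bar\pi$ is optimal, the positive part can be dropped.*

*Proof.* See Section 6.1. □

The short argument gives up nothing in the constant.

**Proposition 1.** *For every $\gamma$, $k$, $\epsilon>0$ and $e\ge0$, there are an MDP, a model, a path and a reference policy with $e_{\bar\pi}=e$ for which the supremum-norm bound of Theorem 1 is an equality.*

*Proof.* See Section 6.4. □

The argument also extends to distribution shift that grows with time, as in [12, 16], where $C$ may be infinite. Define $c_n$ like $C$, but using only products of exactly $n$ kernels $\hat{\mathcal P}^k_{\sigma_i}$.

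**Proposition 2.** *If the condition $C<\infty$ in Theorem 1 is weakened to $c_n<\infty$ for all $n$, the conclusion holds with $CB$ replaced by*
$$\sum_{n\ge0}\beta^nc_n\big(e_{\bar\pi}+(2n+1)\epsilon\big).$$

*Proof.* See Section 6.5. □

## 4 Natural Policy Gradient with VE Models

The second theorem of [2] is independent of the first. Let $J(\theta)=\mathbb E_{s_0}[V^{\pi_\theta}(s_0)]$, and let $\pi^*$ be an optimal policy, with return $J^*$ and normalized discounted state occupancy $d^*$. The update is $\theta_{t+1}=\theta_t+\eta w_t$ with $w_t=F(\theta_t)^{-1}g_t$, where $F$ is the Fisher matrix and $g_t$ is the model's gradient estimate.

Write $\mathbb E_t$ for expectation given the history up to $\theta_t$. The bias and variance, which we take to have finite means, are
$$b_t=\|\nabla J(\theta_t)-\mathbb E_tg_t\|_2,\qquad v_t=\mathbb E_t\|g_t-\mathbb E_tg_t\|_2^2 .$$

The proof in [2] uses four conditions that its statement omits. They enter at its Eqs. (14), (16)–(17), (19) and its last line, respectively. Example 4 shows that the stated hypotheses alone are insufficient.

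**Assumption 1.** *For all $t$, with $A^\pi$ the real advantage function:*

- *(a) $g_t^\top w_t\ge\|w_t\|_2^2$;*
- *(b) $\mathbb E_t\|w_t\|_2\le1$;*
- *(c) $\mathbb E_t\,\mathbb E_{s\sim d^*,a\sim\pi^*}\big[w_t^\top\nabla\log\pi_{\theta_t}(a|s)-A^{\pi_{\theta_t}}(s,a)\big]=0$;*
- *(d) $\pi_{\theta_1}$ is uniform on the finite action set $\mathcal A$.*

**Theorem 2.** *Let $J$ be $L$-smooth, let every $\log\pi_\theta(a|s)$ be $\iota$-smooth, and let $0<\eta<1/L$. Under Assumption 1,*
$$\min_{t\in[T]}\mathbb E[J^*-J(\theta_t)]\le\frac{\log|\mathcal A|}{T\eta(1-\gamma)}+\frac{\iota\;\mathbb E\Big[J(\theta_{T+1})-J(\theta_1)+\eta\sum_{t=1}^T\big(b_t+\frac{v_t}2\big)\Big]}{T(1-L\eta)(1-\gamma)} .$$

*Proof.* See Section 6.2. □

The constants are those of [2]. It prints $\theta_T$ for $\theta_{T+1}$, although its sum also telescopes to $T+1$.

## 5 Related Work

**Value equivalence.** The principle and its order-$k$ error are due to Grimm et al. [8, 7]. Dabney et al. [6] proposed concentrating approximation on the improvement path, in the setting of representation learning.

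**Approximate policy iteration.** The closest proofs are those of Bertsekas and Tsitsiklis [4, Proposition 6.2] in the supremum norm and of Munos [11] for Bellman residuals and weighted norms. See also [3, Section 2.4.1], [15] and [17]. The classical argument first proves a separate approximate improvement lemma [4, Lemma 6.1].

Our triangle inequality passes through the same intermediate functions as Eq. (6) of [2]. The simplification is to measure that chain in a suitable distance and leave its reference policy free. The improvement lemma then becomes a substitution, and the vector recursions and their conversion to norms disappear.

The ingredients have precedents. Taking a supremum over operator products to obtain a norm goes back to Rota and Strang [14], and Chen and Jiang [5] analyze fitted Q-iteration through all reachable distributions. Solving a triangle inequality for a term that appears on both sides is how Palais [13] proves the contraction principle. Proposition 1 adapts the chain of [4, Example 6.4], as presented in [17], so that all errors come from one fixed model.

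**Natural policy gradient.** The KL potential for smooth log-policies appears in Agarwal et al. [1, Lemma 6.2]. Liu et al. [10] and [2] combine it with a separate stationarity analysis. We apply smoothness once, to a combined potential.

## 6 Proofs

### 6.1 Proof of Theorem 1

*Proof.* Write $V_t=V^{\pi_t}$ and define
$$D(u,v)=\sup_{\nu\in\mathcal M}\|(u-v)_+\|_\nu .$$
This function obeys the triangle inequality, vanishes when $u\le v$, and lies between $\|(u-v)_+\|_\mu$ and $C\|u-v\|_\mu$. For the supremum norm, let $\mathcal M$ contain all distributions, and the same holds with $C=1$.

Jensen's inequality gives $\|(Pw)_+\|_\nu\le\|w_+\|_{\nu P}$ for any Markov kernel $P$. For $\pi\in\mathfrak P\cup\{\bar\pi\}$, the set $\mathcal M$ is closed under $\hat{\mathcal P}^k_\pi$, so by (1) the operator $\hat{\mathcal T}^k_\pi$ contracts $D$ by the factor $\beta$.

For any such $\pi$, apply the triangle inequality along
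$$V^\pi,\quad\hat{\mathcal T}^k_\pi V^\pi,\quad\hat{\mathcal T}^k_\pi V_t,\quad\hat{\mathcal T}^k_{\pi_{t+1}}V_t,\quad\hat{\mathcal T}^k_{\pi_{t+1}}V_{t+1},\quad V_{t+1}.$$
The two outer steps are VE errors, the middle step has length zero by (2), and the other two steps contract. Hence
$$D(V^\pi,V_{t+1})\le C(e_\pi+\epsilon)+\beta D(V^\pi,V_t)+\beta D(V_t,V_{t+1}).\tag{4}$$
At $\pi=\pi_t$, this says $D(V_t,V_{t+1})\le2C\epsilon/(1-\beta)$. At $\pi=\bar\pi$, it then shows that $X=\limsup_tD(V^{\bar\pi},V_t)$ satisfies
$$X\le C(e_{\bar\pi}+\epsilon)+\beta X+\frac{2\beta C\epsilon}{1-\beta}.$$
Rewards are bounded, so $X$ is finite and $X\le CB$. If $\bar\pi$ is optimal, then $V^{\bar\pi}-V_t$ equals its positive part. □

### 6.2 Proof of Theorem 2

*Proof.* Let $K(\theta)=\mathbb E_{s\sim d^*}D_{\rm KL}\big(\pi^*(\cdot|s)\,\|\,\pi_\theta(\cdot|s)\big)$ and $\kappa=\iota/(1-L\eta)$. The potential $\Phi=\kappa\eta J-K$ is smooth with constant $\kappa\eta L+\iota=\kappa$. Thus
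$$\Phi(\theta_{t+1})-\Phi(\theta_t)\ge-\eta\nabla K(\theta_t)^\top w_t+\kappa\eta^2\Big(\nabla J(\theta_t)^\top w_t-\tfrac12\|w_t\|_2^2\Big).$$

The performance difference lemma [9] states that $\mathbb E_{s\sim d^*,a\sim\pi^*}A^{\pi_\theta}(s,a)=(1-\gamma)(J^*-J(\theta))$. By (c), the first term on the right therefore has conditional mean $\eta(1-\gamma)(J^*-J(\theta_t))$.

Put $\xi_t=g_t-\mathbb E_tg_t$. By (a), the bracket is at least
$$-b_t\|w_t\|_2-\xi_t^\top w_t+\tfrac12\|w_t\|_2^2\ \ge\ -b_t\|w_t\|_2-\tfrac12\|\xi_t\|_2^2 .$$
Taking expectations, using (b) and summing gives
$$\eta(1-\gamma)\sum_{t=1}^T\mathbb E[J^*-J(\theta_t)]\le\mathbb E\Big[\Phi(\theta_{T+1})-\Phi(\theta_1)+\kappa\eta^2\sum_{t=1}^T\big(b_t+\tfrac{v_t}2\big)\Big].$$
We have $K\ge0$, and $K(\theta_1)\le\log|\mathcal A|$ by (d). Dividing by $T\eta(1-\gamma)$ completes the proof. □

### 6.3 Examples

Examples 1–3 use $k=1$, $\gamma=1/2$ and $\epsilon=1/10$. In each, the path is constant, is the unique greedy choice, and has zero VE error.

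**Example 1** (the inverse). Take one state and two actions $a,b$, with real rewards $0,1$ and model rewards $0,-1$. The path plays $a$. Let $\bar\pi$ play $b$. The gap is $2$ and $e_{\bar\pi}=2$, but (3) equals $(e_{\bar\pi}+3\epsilon)/2=1.15$.

All operators here are scalars, so no choice of matrix norm helps. Reading the unbound $V^\pi$ in [2] as any other policy's value gives $e_{\bar\pi}\le3$, and (3) is still below $2$.

**Example 2** (the positive part). Take the same MDP with an exact model. The path plays $b$. Let $\bar\pi$ play $a$. Then $|V^{\bar\pi}-V^{\pi_t}|=2$, whereas $CB=0.6$.

**Example 3** (the factor $C$). Call the state of Example 1 $s_1$. In both the MDP and the model, add a state $s_0$ that leads to $s_1$ with zero reward. Let $\mu(s_1)=m\in(0,1)$ and $p<\infty$.

The gap is at least $1$ at both states, while $e_{\bar\pi}=2m^{1/p}$ and $C=m^{-1/p}$. For small $m$ we get $B<1$, so the bound fails without $C$. Letting $\epsilon\to0$ gives $B\to4/C$, so a factor of order $C$ is necessary.

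**Example 4** (Assumption 1). Take one state and three actions with rewards $0,0,1$. Let $\pi_\theta=\big(\frac23\sigma(\theta),\frac23\sigma(-\theta),\frac13\big)$, where $\sigma$ is the logistic function, and start at $\theta_1=0$ with exact gradients.

The log-policy is $\frac14$-smooth, $F>0$, and $J$ is constant. The gap stays at $\frac{2}{3(1-\gamma)}$, while the bound of Theorem 2 tends to zero. Only condition (c) fails.

### 6.4 Proof of Proposition 1

*Proof.* First consider order one with discount $\beta$. Let $x_0=0$ and $x_i=\beta x_{i-1}+2\epsilon/(1-\beta)$, so that $x_i$ increases to $2\epsilon/(1-\beta)^2$. The states are $i=0,1,2,\dots$, and the model has the true transitions.

| Action | Next state | Real reward | Model reward |
|---|---|---|---|
| move | $\max(i-1,0)$ | $0$ | $-\epsilon$ |
| ref | $\max(i-1,0)$ | $e-\epsilon$ | $-\epsilon$ |
| stay (for $i\ge1$) | $i$ | $-(1-\beta)x_i$ | $\epsilon-(1-\beta)x_i$ |

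Let $\bar\pi$ always play *ref*, and let $\pi_t$ play *stay* at state $t$ and *move* elsewhere. Their VE errors are $e$ and $\epsilon$. Their values are $V^{\bar\pi}=(e-\epsilon)/(1-\beta)$ and
$$V_t(i)=0\quad(i<t),\qquad V_t(i)=-\beta^{i-t}x_t\quad(i\ge t).$$

In the model backup of $V_t$, the actions *move* and *ref* tie. At $i\ge1$, *move* exceeds *stay* by
$$\Delta_i=(1-\beta)x_i-2\epsilon+\beta\big(V_t(i-1)-V_t(i)\big).$$
For $i\le t$, we have $\Delta_i\ge(1-\beta)x_1-2\epsilon=0$. For $i>t$,
$$\Delta_i=(1-\beta)(x_i-\beta^{i-t}x_t)-2\epsilon\ge(1-\beta)(x_i-\beta x_{i-1})-2\epsilon=0,$$
with equality at $i=t+1$. Thus $\pi_{t+1}$ satisfies (2). The largest gap is $(e-\epsilon)/(1-\beta)+x_t$, which tends to $B$.

For order $k$ and discount $\gamma$, use states $(i,j)$ with $0\le j<k$. For $j>0$, the state $(i,j)$ leads to $(i,j-1)$ with zero reward. At $(i,0)$, use the actions above, with each destination $i'$ replaced by $(i',k-1)$. Any $k$ consecutive steps contain exactly one decision. Hence the values and $k$-step backups at $(i,j)$ are $\gamma^j$ times the values and one-step backups above, and the conclusion is unchanged. □

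### 6.5 Proof of Proposition 2

*Proof.* Define $D_n$ like $D$, using products of exactly $n$ kernels. The contraction property becomes $D_n(\hat{\mathcal T}^k_\pi u,\hat{\mathcal T}^k_\pi v)\le\beta D_{n+1}(u,v)$, so (4) becomes
$$D_n(V^\pi,V_{t+1})\le c_n(e_\pi+\epsilon)+\beta D_{n+1}(V^\pi,V_t)+\beta D_{n+1}(V_t,V_{t+1}).$$
All these distances are uniformly bounded. Iterating in $n$ at $\pi=\pi_t$ gives $\beta^nD_n(V_t,V_{t+1})\le2\epsilon\sum_{j\ge n}\beta^jc_j$. At $\pi=\bar\pi$, the numbers $X_n=\limsup_tD_n(V^{\bar\pi},V_t)$ therefore satisfy
$$\beta^nX_n-\beta^{n+1}X_{n+1}\le\beta^nc_n(e_{\bar\pi}+\epsilon)+2\epsilon\sum_{j>n}\beta^jc_j .$$
Summing over $n\ge0$ bounds $X_0$ as claimed. □
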